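# Worst-Case Rate Loss of Layered Remote Vector Gaussian Source Coding with Covariance Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats layered coding of an $n$-dimensional remote Gaussian source, where each further layer must meet a smaller covariance matrix target. All decoders have the same side information, and the encoder's observation is informative about all $n$ directions. We ask by how much the rates must exceed the rate-distortion function in the worst case. If the decoders form a tree of depth $L$, the answer is exactly $\frac12(n-\lceil n/L\rceil)$ bits. For a chain of two decoders it is exactly $\frac12\lfloor n/2\rfloor\log_2\frac43$ bits. If every target requires coding at most $m$ components and $n\ge mL$, we also solve chains of $L$ decoders exactly. Their loss grows like $\frac m2\log_2L$, against $\frac m2(L-1)$ for trees. For the remaining chains we find the worst-case loss to within $1.31m$ bits. The classical bound of half a bit per dimension turns out to be best possible for trees, whereas no chain loses more than $0.315$ bit per dimension.

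## I. Introduction

### A. Notation and Problem Statement

Let $(\mathbf x,\mathbf y,\mathbf z)$ be zero-mean jointly Gaussian vectors, drawn independently over time. The source is $\mathbf x\in\mathbb R^n$, the encoder observes $\mathbf y$, and the decoders observe $\mathbf z$. Write $\mathbf x=C\mathbf y+G\mathbf z+\mathbf n$, with $\mathbf n$ independent of $(\mathbf y,\mathbf z)$. We assume throughout that
$$\Sigma:=\Sigma_{x|z}-\Sigma_{x|yz}=C\Sigma_{y|z}C^T\succ0 .$$
Direct observation and absent side information are allowed. We write $|X|$ for the determinant of a symmetric matrix $X$, and $\pi(X)$ for its number of positive eigenvalues. Rates are in bits, and $\log$ has base 2.

A *target* is a matrix $D\succ\Sigma_{x|yz}$. Its rate-distortion function (RDF) $R(D)$ is the least rate at which a single decoder can keep its time-averaged error covariance below $D$. We call $\pi(\Sigma_{x|z}-D)$ the number of *active modes* of $D$. It is the number of components on which an optimal code spends rate.

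Now take a finite rooted tree, with the root at depth 1. Each node $v$ has a decoder and a target $D_v$, with $D_v\preceq D_u$ when $v$ is a child of $u$. The encoder forms one message per node from a block of observations. Decoder $v$ receives the messages on the path from the root to $v$, whose total rate is $R_v$. A tree without branching is a *chain*, which is ordinary successive refinement.

A *loss vector* $(\ell_v)$ is achievable if, for every $\epsilon>0$, some code has, at every node, error covariance at most $D_v+\epsilon I$ and
$$R_v\le R(D_v)+\ell_v+\epsilon .$$
For $1\le m\le n$, the problem is to find
$$\Lambda_{\rm tree}(n,L,m)=\sup\ \inf_{(\ell_v)\text{ achievable}}\ \max_v\ell_v .$$
The supremum is over trees of depth at most $L$ whose targets have at most $m$ active modes each. The choice $m=n$ imposes no restriction on the modes. Restricting the supremum to chains defines $\Lambda_{\rm chain}(n,L,m)$. By Lemma 2 below, both quantities depend on the source only through $n$.

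### B. Applications

In a sensor network, one description may serve several receivers, each specifying the accuracy it needs in every direction of the signal space. Along a single route, layers are dropped as the requirements become coarser, which gives a chain. Receivers that share a base layer and request different enhancements give a tree. Trees also model an encoder that must send each layer before it learns the next request, since every possible sequence of requests is then a branch.

### C. Related Work

Tian and Chen [1] solved the single-decoder problem under mean-squared error. Zahedi, Østergaard, Jensen, Naylor and Bech [2] bounded $R(D)$ for covariance targets by simultaneous diagonalization. They later proved [3, Theorem 1] that
$$R(D)=\frac12\log\frac{|\Sigma|}{|\Sigma\wedge(D-\Sigma_{x|yz})|},\tag{1}$$
where $\wedge$ is their minimum of two matrices, recalled in Section II.

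Our question arises because this minimum is not monotone. Take $\Sigma_{x|yz}=0$ and
$$\Sigma=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad D_1=\begin{pmatrix}4&0\\0&1\end{pmatrix},\qquad D_2=\begin{pmatrix}0.8&0.6\\0.6&0.8\end{pmatrix}.$$
Then $D_2\preceq D_1$, but $\Sigma\wedge D_2=D_2$ is not below $\Sigma\wedge D_1=I$. An optimal description for $D_1$ therefore cannot be extended to an optimal one for $D_2$. This reflects Kadison's theorem [4] that incomparable matrices have no greatest lower bound. Their maximal lower bounds were described by Stott [5].

Refinement without loss was studied by Equitz and Cover [6], and with side information in [7], [8]. Xu, Guang, Lu and Chen [9] characterized the rate region of vector Gaussian chains with degraded side information as a matrix optimization problem. Lemma 2 is the counterpart of that characterization for our setting, and we claim no novelty for it.

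The closest work on the size of the loss is by Nayak, Tuncel, Gündüz and Erkip [10]. Under constraints on the individual components, they showed that vector Gaussian sources need not be successively refinable. For two dimensions, two layers and an optimal first layer, they found losses as large as half a bit. Lastras and Berger [11] bounded the loss of any source under squared error by half a bit per sample, and Feng and Effros [12] gave further bounds.

We determine sharp constants under covariance constraints, in arbitrary dimension and for many layers. Section II collects the matrix algebra. Section III states and proves the results, Section IV specializes them, and Section V concludes.

## II. Simultaneous Diagonalization

For $X,Y\succeq0$ there is a nonsingular $W$ with
$$X=W\operatorname{diag}\{\alpha_i\}W^T,\qquad Y=W\operatorname{diag}\{\beta_i\}W^T .$$
Indeed, a congruence turns $X+Y$ into an orthogonal projection, after which the two matrices commute. Fix such a $W$. Following [3], define
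$$X\wedge Y=W\operatorname{diag}\{\min(\alpha_i,\beta_i)\}W^T,$$
and define $X\vee Y$ in the same way with the maximum.

**Lemma 1.**

(a) The matrices $X-X\wedge Y$ and $Y-X\wedge Y$ are positive semidefinite, with ranks $\pi(X-Y)$ and $\pi(Y-X)$. These ranks sum to at most $n$.

(b) Let $X,Y\succ0$. Among all $K$ with $0\prec K\preceq X,Y$, the matrix $X\wedge Y$ is the unique maximizer of $|K|$, and every such $K$ satisfies $K\preceq2(X\wedge Y)$. Among all $P\succeq X,Y$, the matrix $X\vee Y$ is the unique minimizer of $|P|$.

(c) If $0\preceq Y\preceq M$ and $M\succ0$, then $|M+Y|\le2^{\operatorname{rank}Y}|M|$.

*Proof.* Part (a) is read off in the diagonal basis. In that basis $K_{ii}\le\min(\alpha_i,\beta_i)$, so Hadamard's inequality and its equality case identify the maximizer. Inversion gives the minimizer. Also,
$$K^{-1}\succeq\tfrac12(X^{-1}+Y^{-1})\succeq\tfrac12(X\wedge Y)^{-1}.$$
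For (c), the eigenvalues of $M^{-1}Y$ lie in $[0,1]$. ∎

We will also use the fact that $X\preceq Y$ implies $\pi(X)\le\pi(Y)$.

## III. Main Results

Normalize the targets by
$$A_v=\Sigma^{1/2}(D_v-\Sigma_{x|yz})^{-1}\Sigma^{1/2}.$$
These matrices increase along the tree, and every increasing positive definite family arises in this way. The number of active modes is $\pi(A_v-I)$, and (1) reads $R(D_v)=\frac12\log|I\vee A_v|$.

Give the root an auxiliary parent $0$, with $A_0=0$ and $P_0=I$. Call a family $(P_v)$ *feasible* if, for each node $v$ with parent $u$,
$$P_v\succeq A_v\qquad\text{and}\qquad P_v\succeq P_u .$$

**Lemma 2.** A loss vector is achievable if and only if some feasible family satisfies
$$\ell_v\ge\frac12\log\frac{|P_v|}{|I\vee A_v|}\qquad\text{for all }v.\tag{2}$$

*Proof.* Put $\mathbf s=\Sigma^{-1/2}C\mathbf y$, so that $\Sigma_{s|z}=I$. Given a code of length $N$, let $K_v$ be the time-averaged error covariance of the conditional mean of $\mathbf s^N$ given the data of decoder $v$. More data can only reduce it, so $K_v\preceq K_u\preceq I$.

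Since $\mathbf n^N$ is independent of $(\mathbf y^N,\mathbf z^N)$, the error covariance for $\mathbf x$ is at least $\Sigma_{x|yz}+\Sigma^{1/2}K_v\Sigma^{1/2}$. The Gaussian maximum-entropy bound and concavity of $\log|\cdot|$ give
$$NR_v\ge h(\mathbf s^N|\mathbf z^N)-h(\mathbf s^N|\text{data of }v)\ge-\tfrac N2\log|K_v| .$$
Let $\epsilon\to0$ along a subsequence on which all $K_v$ converge. Their determinants stay bounded away from zero, and the inverses of the limits are feasible and satisfy (2).

Conversely, take the test channels $\mathbf u_v=(P_v-P_u)^{1/2}\mathbf s+\boldsymbol\nu_v$, with independent standard Gaussian noises. Given $\mathbf z$ and the outputs on the path to $v$, the covariance of $\mathbf s$ is $P_v^{-1}$. The standard layered binning construction [7], [8], extended to Gaussian alphabets as in [13], realizes layer $v$ at any rate above
$$I(\mathbf s;\mathbf u_v\,|\,\mathbf z,\text{ outputs at the ancestors of }v)=\tfrac12\log\frac{|P_v|}{|P_u|}.$$
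In this construction a layer depends only on its ancestors. It can therefore be carried out at every node, with a union bound over the finitely many paths. Summing along a path gives $R_v=\frac12\log|P_v|$. ∎

The problem for trees has a closed-form answer.

**Theorem 1.** For all $n,L\ge1$ and $1\le m\le n$,
$$\Lambda_{\rm tree}(n,L,m)=\tfrac12\min\{(L-1)m,\ n-\lceil n/L\rceil\}.$$
This bound is met by a rule that chooses the test channel of each node using only $L$ and the targets on the path to that node.

For chains, let $\rho_1,\dots,\rho_{L-1}\in[0,1)$ and $\rho_L=0$, and define
$$F_t(\rho)=\frac1{1-\rho_t^2}\prod_{s<t}\frac2{1+\rho_s},\qquad V_L=\min_\rho\max_{t\le L}F_t(\rho).$$
Separating $\rho_1$ gives
$$V_{L+1}=\min_{\rho_1}\max\Big\{\frac1{1-\rho_1^2},\frac{2V_L}{1+\rho_1}\Big\}.$$
The first term increases, the second decreases, and they meet at $\rho_1=1-1/(2V_L)$. Hence
$$V_1=1,\qquad V_{L+1}=\frac{4V_L^2}{4V_L-1}.$$
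The sequence begins $1,\frac43,\frac{64}{39},\frac{16384}{8463}$. Its increments are $\frac14+\frac1{4(4V_L-1)}$, which gives
$$\frac{L+3}4\le V_L\le\frac{L+3+\ln L}4.\tag{3}$$

**Theorem 2.** Consider chains of length $L$ whose targets have at most $m$ active modes, and let $k=\min\{m,\lfloor n/2\rfloor\}$. For every $\rho$, the vector
$$\ell_t=\tfrac k2\log F_t(\rho),\qquad t=1,\dots,L,\tag{4}$$
is achievable for all these chains. If $n\ge kL$, then any vector achievable for all of them dominates a vector of the form (4), and
$$\Lambda_{\rm chain}(n,L,m)=\tfrac k2\log V_L .$$

The next theorem needs no condition on the length.

**Theorem 3.** For all $n,L,m$, with $L'=\min\{L,\lfloor n/m\rfloor\}$,
$$\tfrac m2\log V_{L'}\le\Lambda_{\rm chain}(n,L,m)\le\tfrac m2\log V_{L'}+1.31\,m,\tag{5}$$
and
$$\Lambda_{\rm chain}(n,L,m)\le\tfrac n4\log\tfrac{153}{64}<0.315\,n.\tag{6}$$

The proofs occupy two subsections. The first constructs feasible families, and the second constructs worst-case targets.

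### A. Upper Bounds

#### 1) Trees

Write $J=\min\{(L-1)m,\ n-\lceil n/L\rceil\}$. The rule keeps track of the slack $S_v=P_v-A_v$, starting from $S_0=I$. It pays for each new requirement out of the slack as far as possible. For a node $v$ of depth less than $L$ with parent $u$, set
$$\Gamma_v=A_v-A_u,\qquad\Delta_v=\Gamma_v-S_u\wedge\Gamma_v,\qquad P_v=P_u+\Delta_v .$$
Then $S_v=S_u-S_u\wedge\Gamma_v\succeq0$. At depth $L$, set $P_v=P_u\vee A_v$. The resulting family is feasible.

Fix a path, label its nodes by depth, and let $t\le L-1$. By construction,
$$0\preceq S_t\preceq\dots\preceq S_0=I,\qquad0\preceq P_t-I=\sum_{s\le t}\Delta_s\preceq A_t .\tag{7}$$
Let $c=n-\operatorname{rank}S_t$. For $1\le s\le t$, Lemma 1(a) gives
$$\operatorname{rank}\Delta_s\le n-\operatorname{rank}S_s\le c$$
and
$$\operatorname{rank}\Delta_s=\pi(\Gamma_s-S_{s-1})=\pi(A_s-P_{s-1})\le\pi(A_s-I)\le m .$$
So the smaller of the ranks of $P_t-I$ and $S_t$ is at most $\min\{(L-1)m,(L-1)c,n-c\}$. Moreover,
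$$\min\{(L-1)c,\ n-c\}\le\tfrac1L(L-1)c+\tfrac{L-1}L(n-c)=n-\tfrac nL .$$
Ranks are integers, so one of the two matrices, call it $Y$, has rank at most $J$.

Let $A\succeq A_t$ be positive definite, and put $M=I\vee A$. By (7), $0\preceq Y\preceq M$. Since $P_t=I+(P_t-I)=A_t+S_t$, the matrix $M+Y$ dominates both $P_t$ and $A$. Lemma 1(b) and (c) give
$$|P_t\vee A|\le|M+Y|\le2^J|I\vee A| .$$
Taking $A=A_t$ bounds the loss at depths $1\le t<L$ by $J/2$. Taking $t=L-1$ and $A=A_L$ does the same at depth $L$. This proves the upper bound in Theorem 1. ∎

#### 2) Chains

On a chain, an early layer can be tilted toward the later ones. The next lemma gives the cost and the benefit of doing so.

**Lemma 3.** Let $E\succ0$ satisfy $\min\{\pi(I-E),\pi(E-I)\}\le k$. Let $0\prec K'\preceq I,E$ and $\rho\in[0,1)$. Then there are $Q\succeq K'$ and $0\prec K\preceq I,E$ such that
$$\frac{|I\wedge E|}{|K|}\le\Big(\frac1{1-\rho^2}\Big)^k,\qquad\frac{|Q|}{|K\wedge Q|}\le\Big(\frac2{1+\rho}\Big)^k .$$

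*Proof.* Put
$$Q_0=I\wedge E,\qquad Q=K'+(I-K')\wedge(E-K').$$
Both lie below $I$ and $E$. By Lemma 1(a), $I-Q$ and $I-Q_0$ have rank $\pi(I-E)$, while $E-Q$ and $E-Q_0$ have rank $\pi(E-I)$. (This is the rank characterization of maximal lower bounds in [5].)

Since $Q-Q_0$ is below both $I-Q_0$ and $E-Q_0$, we have $\pi(Q-Q_0)\le k$. Likewise $\pi(Q_0-Q)\le k$. Thus $Q_0^{-1}Q$ has at most $k$ eigenvalues on each side of 1, and all its eigenvalues lie in $(0,2]$ by Lemma 1(b). Write those above 1 as $1+\xi_j$, $j=1,\dots,k$, padding with $\xi_j=0$ if necessary.

Take $K=(1-\theta)Q_0+\theta Q$ with $\theta\in[0,1)$. Diagonalizing $Q_0$ and $Q$ together gives
$$\ln\frac{|Q_0|}{|K|}\le\alpha(\theta):=-\sum_j\ln\big[(1-\theta)(1+\theta\xi_j)\big],$$
$$\ln\frac{|Q|}{|K\wedge Q|}=\beta(\theta):=\sum_j\ln\frac{1+\xi_j}{1+\theta\xi_j}.$$
Let $\alpha^*=-k\ln(1-\rho^2)$ and $\beta^*=k\ln\frac2{1+\rho}$. If $\beta(0)\le\beta^*$, take $\theta=0$. Otherwise, since $\beta(\rho)\le\beta^*$, we can choose $\theta\in(0,\rho]$ with $\beta(\theta)=\beta^*$. It remains to show that $\alpha(\theta)\le\alpha^*$.

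Fix $w=(1-\theta)/(1+\theta)$ and define
$$\phi(r,\xi)=(1-w)\ln(1+\xi)-\ln(1+r\xi)-w\ln(1-r).$$
For $\xi\in[0,1]$,
$$\frac{\partial\phi}{\partial\xi}(\theta,\xi)=\frac{\theta(1-\theta)(1-\xi)}{(1+\theta)(1+\xi)(1+\theta\xi)}\ge0 .$$
Also, $r\mapsto\phi(r,1)$ is convex and has zero derivative at $r=\theta$. Therefore
$$w\alpha(\theta)+(1-w)\beta(\theta)=\sum_j\phi(\theta,\xi_j)\le k\phi(\theta,1)\le k\phi(\rho,1)=w\alpha^*+(1-w)\beta^* .$$
Since $w>0$ and $\beta(\theta)=\beta^*$, the claim follows. ∎

We now prove that (4) is achievable, by induction on $L$. For $L=1$, take $P_1=I\vee A_1$.

For $L>1$, let $P_2',\dots,P_L'$ be the family obtained for $A_2,\dots,A_L$ with parameters $\rho_2,\dots,\rho_L$. Apply Lemma 3 with $E=A_1^{-1}$, $K'=(P_2')^{-1}$ and $\rho=\rho_1$. Its hypothesis holds because $\pi(I-E)\le m$ and $\pi(I-E)+\pi(E-I)\le n$. Set
$$\Delta=(K\wedge Q)^{-1}-Q^{-1}\succeq0,\qquad P_1=K^{-1},\qquad P_t=P_t'+\Delta\quad(t\ge2).$$
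Since $P_t'\succeq Q^{-1}$, we have $P_t\succeq(K\wedge Q)^{-1}\succeq P_1$, so the family is feasible. The first inequality of Lemma 3 bounds the loss at $t=1$. For $t\ge2$,
$$\frac{|P_t|}{|P_t'|}=|I+\Delta^{1/2}(P_t')^{-1}\Delta^{1/2}|\le|I+\Delta^{1/2}Q\Delta^{1/2}|=\frac{|Q|}{|K\wedge Q|}\le\Big(\frac2{1+\rho_1}\Big)^k .$$
This completes the induction. ∎

#### 3) Long chains

Let $H\succeq0$ be comparable with every $A_t$, and choose orthonormal coordinates in which $H=\operatorname{diag}\{\lambda_i\}$. For $\rho\in(0,1)$ define
$$\tau(\lambda)=\frac{\max\{1-\rho\lambda^{-1/2},0\}}{\sqrt{1-\rho^2}},\qquad T=\operatorname{diag}\{\tau(\lambda_i)\},\qquad U=\operatorname{diag}\{\min(\lambda_i^{-1/2},\rho^{-1})\},$$
where $0^{-1/2}=\infty$. Then $\sqrt{1-\rho^2}\,T+\rho U=I$ and $UHU\preceq I$.

For $0\preceq A\preceq H$ and any vector $b$, the triangle and Cauchy–Schwarz inequalities give
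$$\|A^{1/2}b\|^2\le\|A^{1/2}Tb\|^2+\|A^{1/2}Ub\|^2\le b^T(TAT+I)b .$$
In particular, the diagonal matrix $S=I+THT-H$ is positive semidefinite. Define
$$P_t=\begin{cases}I+TA_tT,&A_t\preceq H,\\A_t+S,&A_t\succeq H.\end{cases}$$
Both expressions are increasing in $A_t$ and they agree at $H$, so this family is feasible.

Let $M=I\vee A_t$. If $A_t\preceq H$, then $B=A_t^{1/2}M^{-1}A_t^{1/2}$ is below both $I$ and $H$. By Hadamard's inequality,
$$|P_t|=|I+A_t^{1/2}T^2A_t^{1/2}|\le|M+A_t^{1/2}T^2A_t^{1/2}|=|M|\,|I+TBT|\le|M|\prod_if_-(\lambda_i),\tag{8}$$
where $f_-(\lambda)=1+\tau(\lambda)^2\min(\lambda,1)$.

If $A_t\succeq H$, then $M\succeq I$ and $M\succeq H$, so $(M^{-1})_{ii}\le1/\max(\lambda_i,1)$. Hence
$$|P_t|\le|M+S|=|M|\,|I+S^{1/2}M^{-1}S^{1/2}|\le|M|\prod_if_+(\lambda_i),\tag{9}$$
where $f_+(\lambda)=1+(1+\tau(\lambda)^2\lambda-\lambda)/\max(\lambda,1)$.

*Proof of (6).* Take $\rho=1/3$. For $\lambda\le1/9$ we have $f_-f_+\le2$. Otherwise, with $r=\min(\lambda^{1/2},\lambda^{-1/2})\in(0,1]$, substitution gives
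$$64f_-f_+=\big(8+(3r-1)^2\big)\big(8+(3-r)^2\big)=9r^4-60r^3+198r^2-156r+153 .$$
This polynomial is convex on $[0,1]$, with end values 153 and 144. So $f_-f_+\le153/64$ for all $\lambda$.

Move $H$ along the line segments through $0,A_1,\dots,A_L$, and then along $A_L+\gamma I$ with $\gamma\to\infty$. It remains comparable with every $A_t$. The ratio $\prod_if_-(\lambda_i)/\prod_if_+(\lambda_i)$ varies continuously, starts at $2^{-n}$, and tends to $(17/9)^n$. At a point where it equals 1, both products are at most $(153/64)^{n/2}$. Now (8) and (9) give (6). ∎

*Proof of the upper bound in (5).* If $L'=L$, use the achievability of (4). If $m=n$, use (6). Otherwise $L'=\lfloor n/m\rfloor$ and $\eta=m/n<1$. Take $H=A_L$ and $\rho=(1-\eta)/(1+\eta)$.

For $\lambda\le1$ we have $f_-(\lambda)\le1+\eta$. At most $m$ eigenvalues exceed 1, and for these
$$f_-(\lambda)\le1+\frac1{1-\rho^2}\le\frac{n/m+7}4\le\frac{L'+8}4\le\frac94V_{L'},$$
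by (3). Since $(1+\eta)^n\le\mathrm e^m$, (8) bounds every loss by $\frac m2\log(\frac94\mathrm eV_{L'})$. Finally, $\frac12\log(\frac94\mathrm e)<1.31$. ∎

### B. Lower Bounds

One construction serves for both trees and chains. Each new target turns an active mode slightly toward a fresh coordinate, and asks for much greater accuracy in that mode.

#### 1) The targets

A *block* of size $d\le L$ has an orthonormal basis $e_0,\dots,e_{d-1}$. For small $\delta>0$ and signs $\sigma_1,\dots,\sigma_{d-1}$, define
$$g_1=e_0/\delta,\qquad g_{t+1}=(e_t+\sigma_tg_t)/\delta\quad(t<d),$$
$$A_t=\delta I+(1-\delta)^3\sum_{s\le t}g_sg_s^T\quad(t\le d).$$
For $t>d$, put $A_t=A_d$. The matrices are positive definite and increasing, and $A_t$ depends only on the signs with index less than $t$. Constants in $O(\delta)$ below depend only on $n$ and $L$.

Let $t\le d$ and $b\perp g_t$, and let $\zeta=(g_s^Tb)_{s\le t}$. Then $\zeta_t=0$, and $|\zeta_s|\le\delta|\zeta_{s+1}|+|e_s^Tb|$ for $s<t$. So $\|\zeta\|\le\|b\|/(1-\delta)$, which gives $b^TA_tb\le\|b\|^2$. Thus $A_t$ has at most one eigenvalue above 1. Since $\|g_s\|^2=\delta^{-2s}(1+O(\delta))$,
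$$|I\vee A_t|\le\delta^{-2t}(1+O(\delta)).\tag{10}$$

For $s<d$, define
$$h_s=\tfrac12(e_s-\sigma_sg_s)=e_s-\tfrac\delta2g_{s+1}.$$
We claim that, for $t\le d$, the basis
$$h_1,\dots,h_{t-1},\ g_t,\ e_t,\dots,e_{d-1}\tag{11}$$
has determinant $\pm\delta^{-t}$. For $s<t$, the recursion shows that $g_{s+1}$ lies in the span of $e_{s+1},\dots,e_{t-1},g_t$. Replacing each $h_s$ by $e_s$ is therefore a unitriangular change of basis. The claim follows because the $e_0$-coordinate of $g_t$ is $\pm\delta^{-t}$.

Now take the direct sum of $r$ blocks of sizes $d_1,\dots,d_r$, with $A_t=\delta I$ on any remaining coordinates. Each target has at most $r$ active modes. Let $(P_t)$ be any feasible family, not necessarily block diagonal, and define
$$\|b\|_t^2=(1-\delta)^3\,b^TP_t^{-1}b .$$
These norms decrease with $t$. Feasibility gives $\|e\|_t\le1$ for every coordinate vector $e$, and $\|g_t\|_t\le1$ in every block of size at least $t$. By the parallelogram law, in every block of size greater than $t$,
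$$\|\tfrac12(e_t-g_t)\|_t^2+\|\tfrac12(e_t+g_t)\|_t^2\le1.\tag{12}$$

Form a basis $b_1,\dots,b_n$ from the remaining coordinate vectors and the bases (11), using index $\min(t,d_j)$ in block $j$. By (10),
$$|I\vee A_t|\le(1+O(\delta))\det(b_1,\dots,b_n)^2 .$$
Combining (2) with Hadamard's inequality for the Gram matrix in the norm $\|\cdot\|_t$, we obtain
$$2^{-2\ell_t}\le|P_t^{-1}|\,|I\vee A_t|\le(1+O(\delta))\prod_{i=1}^n\|b_i\|_t^2.\tag{13}$$
The same bound holds for any other basis with the same absolute determinant.

#### 2) Trees

Choose $r=\min\{m,\lceil n/L\rceil\}$ and sizes $1\le d_j\le L$ with $\sum_jd_j=\min\{n,rL\}$. Then $\sum_j(d_j-1)=J$. Indeed, if $m\ge\lceil n/L\rceil$, the sum is $n-\lceil n/L\rceil\le(L-1)m$. Otherwise it is $(L-1)m$, an integer less than $n-n/L$.

Give each node of depth $t<L$ one child for each choice of the signs $\sigma_t$ in the $r$ blocks. Blocks of size at most $t$ ignore their sign.

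Given a feasible family on this tree, walk down from the root. At depth $t$, use (12) to choose, in each block of size greater than $t$, a sign with $\|h_t\|_t^2\le\frac12$. At the leaf reached, the basis in (13) contains $J$ vectors of squared norm at most $\frac12$. All its other vectors have norm at most 1. The loss at that leaf is therefore at least $J/2-O(\delta)$. Letting $\delta\to0$ completes the proof of Theorem 1. ∎

#### 3) Chains

Assume $n\ge kL$ and $k\ge1$, the case $k=0$ being trivial. Take $k$ blocks of size $L$, with all signs positive. For $t<L$, let $a_{t,j}$ be the value of $\|h_t\|_t^2$ in block $j$. By (12), $a_{t,j}\in(0,1)$ and $\|e_t+g_t\|_t^2\le4(1-a_{t,j})$.

For $t<L$, replace the pair $(g_t,e_t)$ in (11) by $(h_t,e_t+g_t)$. This preserves the absolute determinant. Since $\|h_s\|_t\le\|h_s\|_s$ for $s<t$, (13) gives
$$2^{-2\ell_t}\le(1+O(\delta))\prod_{j=1}^k\Big[4a_{t,j}(1-a_{t,j})\prod_{s<t}a_{s,j}\Big].$$
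For $t=L$ the same bound holds without the factor $4a_{t,j}(1-a_{t,j})$.

Let $\bar a_t$ be the average of $a_{t,j}$ over $j$, and put $\rho_t=\max\{2\bar a_t-1,0\}$. Then $\bar a_t\le(1+\rho_t)/2$ and $4\bar a_t(1-\bar a_t)\le1-\rho_t^2$. The arithmetic–geometric mean inequality yields
$$\ell_t\ge\tfrac k2\log F_t(\rho)-O(\delta),\qquad t=1,\dots,L.\tag{14}$$
Hence $\max_t\ell_t\ge\frac k2\log V_L-O(\delta)$, which gives the value of $\Lambda_{\rm chain}$.

If a fixed loss vector is achievable for every $\delta$, then (14) keeps the corresponding parameters in a compact subset of $[0,1)^{L-1}$. A limit point as $\delta\to0$ gives a vector (4) that it dominates. This completes the proof of Theorem 2.

The lower bound in (5) is trivial for $L'=1$. For $L'\ge2$ we have $n\ge mL'\ge2m$, so it is Theorem 2 at length $L'$. This completes the proof of Theorem 3. ∎

## IV. Special Cases

For $L=2$ the condition $n\ge kL$ always holds, so Theorem 2 settles two layers with no restriction on the number of active modes.

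**Corollary 1.** Let $n\ge2$ and $k=\lfloor n/2\rfloor$. A pair $(\ell_1,\ell_2)$ is achievable for all targets $D_1\succeq D_2$ if and only if, for some $\rho\in[0,1)$,
$$\ell_1\ge\frac k2\log\frac1{1-\rho^2},\qquad\ell_2\ge\frac k2\log\frac2{1+\rho}.$$

In the worst case, equal losses cost $\frac k2\log\frac43$ bits each, which is about $0.104$ bit per dimension for even $n$. Keeping the first layer optimal costs the second up to $k/2$ bits. For $n=2$ this is half a bit, the value found in [10] for componentwise constraints. Keeping the total rate optimal can cost the first layer arbitrarily many bits, already for $n=2$.

With one active mode and $n\ge L$, the exact worst-case losses in bits are:

| $L$ | 2 | 3 | 4 | 5 | large $L$ |
|---|---|---|---|---|---|
| Chain | 0.208 | 0.357 | 0.477 | 0.576 | $\frac12\log(L/4)+o(1)$ |
| Tree | 0.5 | 1 | 1.5 | 2 | $\frac12(L-1)$ |

Knowing the later targets in advance thus reduces the loss from linear to logarithmic in the number of layers.

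The additive-noise argument of Lastras and Berger [11] corresponds here to the feasible family $P_v=I+A_v$, which loses at most $n/2$ bits. Our results show when this constant can be improved.

**Corollary 2.** With no restriction on the number of active modes,
$$\sup_{n,L}\frac{\Lambda_{\rm tree}(n,L,n)}n=\frac12,\qquad0.119<\sup_{n,L}\frac{\Lambda_{\rm chain}(n,L,n)}n<0.315 .$$

*Proof.* Theorem 1 gives less than $n/2$ in general, and $(n-1)/2$ when $L\ge n$. For chains, the upper bound is (6). The lower bound follows from Theorem 2, which gives $\frac14\Lambda_{\rm chain}(4,4,1)=\frac18\log\frac{16384}{8463}$. ∎

Finally, we record the form that the Equitz–Cover condition [6] takes here.

**Proposition 1.** Zero loss at every node is achievable if and only if the matrices $\Sigma\wedge(D_v-\Sigma_{x|yz})$ decrease along every edge. This holds if all $D_v\preceq\Sigma_{x|z}$, and also if the $A_v$ commute.

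*Proof.* By Lemmas 1(b) and 2, zero loss forces $P_v=I\vee A_v$. This family is feasible exactly when it is increasing, which is the stated condition. In the first special case $I\vee A_v=A_v$. In the second, the comparison is entrywise in a common eigenbasis. ∎

The water-filling targets for mean-squared error [1], [3] make every $A_v$ a function of $\Sigma$, so they incur no loss. By Theorem 2's construction with $k=0$, neither does a chain whose targets are all comparable with $\Sigma_{x|z}$. On chains, the loss therefore comes entirely from the incomparable targets admitted in [2].

## V. Conclusions

We determined the worst-case rate loss of layered remote Gaussian coding under nested covariance targets for trees of every depth and dimension. For chains we found the full set of loss vectors that can be guaranteed, both for two layers in any dimension and for $L$ layers when $n\ge mL$. The worst cases are approached by ill-conditioned targets at high rate.

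For the remaining chains our bounds differ by at most $1.31m$ bits, and the exact value is open. So is the best constant per dimension for chains, which lies between $0.119$ and $0.315$ bit.
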